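# PROXIMAL NORMAL FORMULAS FOR A CLASS OF NON-KADEC NORMS

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** A proximal normal formula recovers the Clarke normal cone to a closed set from the balls which touch the set. Borwein and Strojwas [**6**, Theorem 3.1] proved such a formula in reflexive spaces whose norm is Kadec and Fréchet differentiable. Under the same hypotheses they identified the Clarke tangent cone with the limit inferior of the Bony tangent cones.

The parts of their theorem which do not depend on the choice of norm have since been studied in much wider classes of spaces; see Ioffe [**8**], Mordukhovich and Shao [**12**], and Jourani and Zakaryan [**9**]. For exact nearest points in a given norm, the best result known to us is that of Borwein and Giles [**4**]. They obtained the proximal normal formula in reflexive smooth Kadec spaces, and described this class as the most general one for formulas of this kind. By the theorems of Lau [**11**] and Konjagin [**10**], the Kadec property is indeed needed if densely many points outside each closed set are to have nearest points. The formula for the normal cone asks for less, and we show that it does not require the Kadec property.

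We introduce a much weaker condition on the dual sphere, and call a norm satisfying it quasi-Kadec. The condition holds whenever the functionals at which the Kadec property fails form a set of finite Hausdorff dimension. It also holds in every space obtained from reflexive Kadec spaces by taking subspaces, quotients and finite lattice sums. We prove that in a reflexive quasi-Kadec space each Fréchet normal to a closed set is a norm limit of proximal normal functionals at nearby points. The proximal normal formula follows when the norm is also smooth, and the whole Borwein-Strojwas theorem follows when it is Fréchet differentiable (Theorem 4.1). Lau's theorem is not available here, and we replace it by an induction on the number of directions in which a linear perturbation of the distance function has a strict minimum.

Even the density of nearest points in the boundary of every closed set appears to be new for these spaces, for instance for $\ell_2\oplus_\infty\ell_2$. Borwein and Fitzpatrick [**2**] singled out this density property and established it for lattice sums of a reflexive Kadec space and a finite dimensional space; see also [**3**, Section 1.3].

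We also find the exact range of the Borwein-Strojwas theorem. Its conclusions hold for all closed subsets of a Banach space if and only if the norm is Fréchet differentiable and has this density property (Theorem 4.2). The last section describes a class of infinite sums in which the quasi-Kadec condition is equivalent to the density property. We do not claim that equivalence in general. Nor do we decide whether the density property alone gives the proximal normal formula for a norm which is merely smooth.

**1. Preliminaries.** Throughout, $E$ is a real Banach space with closed unit ball $B$, and $B^*$, $S^*$ are the unit ball and sphere of $E^*$. The norm is *smooth* if it is Gâteaux differentiable away from zero. It is *Kadec* if $x_n\to x$ weakly and $\|x_n\|\to\|x\|$ imply $x_n\to x$ in norm.

Let $C\subset E$ be closed, with distance function $d_C$, and let $x\in C$. We use the following objects.

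1) The *Clarke tangent cone* $T_C(x)$ is the closed convex cone of all $y$ such that $t^{-1}d_C(x'+ty)\to0$ as $t\downarrow0$ and $x'\to x$ in $C$. Its polar $N_C(x):=T_C^\circ(x)$ is the *Clarke normal cone*.

2) $K_C(x)$ and $WK_C(x)$ consist of the norm limits and the weak limits, respectively, of sequences $t_n^{-1}(c_n-x)$ with $c_n\in C$ and $t_n\downarrow0$. Also $WP_C(x):=\overline{\rm co}\,WK_C(x)$.

3) $F_C(x)$ is the cone of *Fréchet normals*, that is, of $f\in E^*$ with $f(c-x)\le o(\|c-x\|)$ as $c\to x$ in $C$.

4) If $x$ is a nearest point in $C$ to $u\notin C$, then $u-x$ is a *proximal normal vector* at $x$. The cone ${\rm PN}_C(x)$ of *proximal normal functionals* consists of $0$ and all $f$ such that $f(v)=\|f\|\|v\|$ for some proximal normal vector $v$ at $x$. We put
$${\rm FPN}_C(x):={\rm PN}_C(x)\cap F_C(x).$$

5) The *Bony tangent cone* $B_C(x)$ consists of all $y$ such that $\|v-ty\|\ge\|v\|$ for every $t>0$ and every proximal normal vector $v$ at $x$.

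Since $u$ may be moved along the segment towards $x$, the cones in 4) and 5) depend only on the part of $C$ near $x$. In limits of cones, $x'$ always ranges over $C$. Thus $y\in\liminf_{x'\to x}R(x')$ means that the distance from $y$ to $R(x')$ tends to $0$. The set $w^*\limsup_{x'\to x}R(x')$ consists of the weak star limits of bounded sequences $f_n\in R(x_n)$ with $x_n\to x$.

*Definition* 1.1. $E$ has *property* (P) if, for every closed $C\subset E$, the points $c\in C$ with ${\rm PN}_C(c)\ne\{0\}$ are dense in the boundary of $C$. It has *property* (FP) if the same is true with ${\rm FPN}_C$ in place of ${\rm PN}_C$.

Property (P) is the density property of the introduction, and (FP) implies (P). Applied to half-spaces, (P) shows that every functional attains its norm. By James's theorem, either property therefore makes $E$ reflexive.

The next theorem collects what we need from [**6**] (Propositions 1.1, 3.1, 3.2, Corollaries 3.1, 3.2 and Theorem 2.1).

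THEOREM 1.1 (Borwein-Strojwas). *Let $C\subset E$ be closed and $x\in C$.*

(a) *If $E$ is reflexive, then*
$$T_C(x)=\liminf_{x'\to x}WK_C(x')=\liminf_{x'\to x}WP_C(x'),\qquad N_C(x)=\overline{\rm co}\;w^*\limsup_{x'\to x}F_C(x').$$

(b) *If the norm is smooth, then $B_C(x)={\rm PN}_C^\circ(x)$. If $E$ is reflexive and the norm is Fréchet differentiable, then $WP_C(x)\subset B_C(x)$ and ${\rm PN}_C(x)\subset F_C(x)$.*

(c) *If $y\notin C$, there is $x'\in C$ with $\|x'-x\|\le2\|y-x\|$ and $K_C(x')\ne E$.*

THEOREM 1.2 (Stegall [**13**]). *Let $\Phi$ be a real lower semicontinuous function, bounded below on a nonempty closed bounded convex subset of a reflexive space. There are continuous linear functionals $\zeta$ of arbitrarily small norm such that $\Phi-\zeta$ has a unique minimizer on that set.*

A reflexive space admits an equivalent norm which is Kadec and Fréchet differentiable ([**7**], [**6**, Proposition 3.3]). Whenever $E$ is reflexive, $|\cdot|$ denotes such an auxiliary norm, scaled so that
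$$\|\cdot\|\le|\cdot|\le\Lambda\|\cdot\|.$$
Distances and nearest points always refer to the original norm.

We write $f\in\partial d_C(z)$ when $d_C(z+v)\ge d_C(z)+f(v)-o(\|v\|)$. In a reflexive space $\partial d_C(z)\neq\emptyset$ for a dense set of $z$ [**5**]. The following facts go back to [**2**].

PROPOSITION 1.1. *Let $z\notin C$, $r=d_C(z)$ and $f\in\partial d_C(z)$. Let $c_n\in C$ satisfy $\|z-c_n\|\to r$, and put $p_n=(z-c_n)/\|z-c_n\|$. Then $\|f\|=1$, $f(p_n)\to1$, and $d_C(z-sp_n)\to r-s$ for $0<s<r$. If $c$ is a nearest point to $z$, then $f\in{\rm FPN}_C(c)$.*

*Proof.* We have $\|f\|\le1$ and $r-s\le d_C(z-sp_n)\le\|z-c_n\|-s$. Given $\theta>0$, a small $s$ satisfies $d_C(z-sp_n)\ge r-sf(p_n)-\theta s$ for all $n$. Hence $\liminf f(p_n)\ge1-\theta$, and the first three assertions follow. Taking $c_n=c$ gives $f\in{\rm PN}_C(c)$. For $c'\in C$ we have $d_C(z+c'-c)\le r$, so $f(c'-c)\le o(\|c'-c\|)$. ∎

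**2. Density principle for proximal normal functionals.** Property (FP) says nothing about the directions of the normals it provides. We show that the direction can nevertheless be prescribed approximately. The proof adds a Bishop-Phelps cone [**1**] to the set. It then uses the auxiliary norm much as the Kadec norm is used in the proof of Lau's theorem in [**2**].

THEOREM 2.1. *Suppose $E$ has property* (FP). *Let $C\subset E$ be closed, $x\in C$, $f\in F_C(x)$ and $\epsilon>0$. Then there are $c\in C$ and $g\in{\rm FPN}_C(c)$ with $\|c-x\|<\epsilon$ and $\|g-f\|<\epsilon$.*

*Proof.* We may assume $x=0$ and $\|f\|=1$. Take $0<\delta<\min(1,\epsilon)/\Lambda$ and set
$$K:=\{k: f(k)+\delta|k|\le0\},\qquad W:=\{f+\delta b: |b|_*\le1\},$$
where $|\cdot|_*$ is dual to $|\cdot|$. The set $W$ is convex, weak star compact and contained in $f+\delta\Lambda B^*$, so it misses $0$. The bipolar theorem gives $K^\circ=[0,\infty)W$.

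Choose $\rho\in(0,\epsilon)$ so that $f(c)\le\delta\|c\|/2$ on $C_0:=C\cap\rho B$, and let $D$ be the closure of $C_0+K$. For $c\in C_0$ and $k\in K$,
$$f(c+k)\le\tfrac12\delta\|c\|-\delta\|k\|\le\delta\|c+k\|-\tfrac12\delta\|c\|.$$
Consequently $f\le\delta\|\cdot\|$ on $D$, so that $0$ is a boundary point of $D$. The same inequality gives
$$\|c\|\le4\delta^{-1}\|c+k\|.\tag{2.1}$$

By (FP) there are $z\in D$ with $\|z\|<\delta\rho/4$ and a nonzero $g\in{\rm FPN}_D(z)$. As $z+K\subset D$ and $g$ is a Fréchet normal, $g\in K^\circ$. After scaling, $g=f+\delta b$ with $|b|_*\le1$. In particular $\|g-f\|<\epsilon$.

Write $z=\lim z_n$, where $z_n=c_n+k_n$, $c_n\in C_0$ and $k_n\in K$. The $k_n$ are bounded, say by $L$, and we may assume that they converge weakly to $k\in K$. For $0<t<1$ we have $z_n-tk_n\in D$. Given $\theta>0$, a small fixed $t$ therefore satisfies
$$g(z_n-z-tk_n)\le\theta\|z_n-z-tk_n\|$$
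for all large $n$. Thus $\liminf g(k_n)\ge-\theta L$. Since $g(k_n)\le0$, it follows that $g(k_n)\to0$. Now
$$g(k_n)=\big(f(k_n)+\delta|k_n|\big)+\delta\big(b(k_n)-|k_n|\big),$$
and both terms are nonpositive. Hence $|k_n|\to b(k)\le|k|$. Weak lower semicontinuity and the Kadec property of $|\cdot|$ yield $k_n\to k$ in norm.

So $c_n\to c:=z-k\in C_0$, and $\|c\|<\rho$ by (2.1). Since $z\in C_0+k\subset D$, we get $g\in{\rm FPN}_{C_0}(c)$. The sets $C$ and $C_0$ agree near $c$, so $g\in{\rm FPN}_C(c)$. ∎

**3. Quasi-Kadec norms and nearest points in a reflexive Banach space.**

*Definition* 3.1. Let $V\subset S^*$. We call $f\in V$ a *Kadec point of $V$* if
$$\sup_{g\in V}g(p_n-p)\to0\tag{3.1}$$
whenever $p_n\in B$, $p_n\to p$ weakly and $f(p)=1$. If all points of $V$ are Kadec points of $V$, then $V$ is a *Kadec set*.

For $V=S^*$, (3.1) is norm convergence. Let $M$ denote the set of $f\in S^*$ which are not Kadec points of $S^*$. The norm is Kadec exactly when $M$ is empty, and $S^*\setminus M$ is always a Kadec set.

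*Definition* 3.2. The norm is *quasi-Kadec* if every nonempty $A\subset S^*$ has a nonempty relatively open subset $V$ such that either $V$ has a Kadec point or $V$ has finite Hausdorff dimension. Here $S^*$ carries the norm metric. The norm is *piecewise Kadec* if $S^*$ is a finite union of Kadec sets.

PROPOSITION 3.1. *If $S^*$ is the union of finitely many Kadec sets and a set of finite Hausdorff dimension, then the norm is quasi-Kadec. In particular this is so if the norm is piecewise Kadec, or if $M$ has finite Hausdorff dimension.*

*Proof.* Let $A_1,\dots,A_m$ be the Kadec sets and let $\emptyset\ne A\subset S^*$. Suppose that $V\cap A_i$ is dense in $V$ for some $i$ and some nonempty relatively open $V\subset A$. The supremum in (3.1) may then be taken over $V\cap A_i$, so each point of $V\cap A_i$ is a Kadec point of $V$. Otherwise each $A\cap A_i$ is nowhere dense in $A$. Some nonempty relatively open $V$ then misses all the $A_i$, and it has finite Hausdorff dimension. ∎

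We now prepare the proof that reflexive quasi-Kadec spaces have (FP). Let $E$ be reflexive, let $x_0$ be a boundary point of a closed set $C$, and let $\epsilon>0$. Write $d=d_C$ and
$$\Omega:=\{z: d(z)>0,\ \|z-x_0\|+d(z)<\epsilon\},\qquad A:=\bigcup_{z\in\Omega}\partial d(z).\tag{3.2}$$
The set $\Omega$ is open and nonempty, so $A$ is a nonempty subset of $S^*$.

*Definition* 3.3. Let $z\in\Omega$ and $f\in E^*$, and let $Q$ be a compact convex neighbourhood of $0$ in a $k$-dimensional subspace of $E$. Put
$$\varphi(v):=d(z+v)-d(z)-f(v).$$
The triple $(z,f,Q)$ is a *well of dimension $k$* if

(W1) $\varphi(h)>0$ for all $h\in Q\setminus\{0\}$, and

(W2) for each $\theta>0$ there is $\tau>0$ such that $\varphi(h+w)\ge-\theta\|w\|$ for all $h\in Q$ and $w\in\tau B$.

Condition (W2) implies $f\in\partial d(z)$, so $\varphi$ is $2$-Lipschitz. Conversely, if $z\in\Omega$ and $f\in\partial d(z)$, then $(z,f,\{0\})$ is a well of dimension $0$.

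LEMMA 1. *Let $(z,f,Q)$ be a well of dimension $k$, and suppose that $z$ has no nearest point in $C$. Then for every norm neighbourhood $U$ of $f$:*

(i) *$f$ is not a Kadec point of $A\cap U$;*

(ii) *$A\cap U$ has Hausdorff dimension at least $k+1$;*

(iii) *there is a well $(\bar z,g,\bar Q)$ of dimension $k+1$ with $g\in U$.*

*Proof. Step 1: a new direction.* Let $H={\rm span}\,Q$ and $r=d(z)$. Take $p_n$ as in Proposition 1.1. Passing to a subsequence, we have $p_n\to p$ weakly, with $f(p)=\|p\|=1$.

Since $z$ has no nearest point, $z-rp\notin C$. Thus $d(z-sp)>r-s$ for $s=r$, and hence also for some $s\in(0,r)$, which we fix. With Proposition 1.1 this gives
$$\varphi(-sp)>0,\qquad\varphi(-sp_n)\to0.\tag{3.3}$$
Because $d$ is $1$-Lipschitz,
$$\varphi(v-sq)\ge\varphi(v)-s(1-f(q))\qquad(v\in E,\ q\in B).\tag{3.4}$$
Using (3.3) for $h=0$, and (3.4) with (W1) for $h\neq0$, we obtain
$$\kappa:=\min_{h\in Q}\varphi(h-sp)>0.$$

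Put $e_n:=s(p_n-p)$. This sequence is weakly null and bounded by $2r$, and $\liminf\|e_n\|>0$ by (3.3). Hence $e_n\notin H$ for large $n$.

*Step 2: confining the minimizers.* Choose $\rho>0$ with $f+4\Lambda\rho B^*\subset U$. Choose $\tau>0$ so that $\varphi(h+w)\ge-\rho\|w\|$ for $h\in Q$ and $\|w\|\le2\tau$.

For each $\eta\in(0,1)$ there is $b\in(0,\eta]$ such that, for all $n$,
$$\varphi(h+te_n+w)\ge-\tfrac12\eta|t|-2\rho\|w\|\qquad(h\in Q,\ |t|\le b,\ \|w\|\le\tau).\tag{3.5}$$
Indeed, if $\|w\|\ge2r|t|$, then $\|te_n+w\|\le2\|w\|$ and the choice of $\tau$ applies. Otherwise $\|te_n+w\|\le4r|t|$, and (W2) with $\theta=\eta/(8r)$ applies once $b$ is small.

Put $\mu:=\eta b/8$. Call $n$ *large* if
$$e_n\notin H,\qquad s(1-f(p_n))\le\mu,\qquad\varphi(-sp_n)\le\mu.$$
All but finitely many $n$ are large. On $Q\times[-b,1]\times\tau B$ define
$$\Psi_n(h,t,w):=\varphi(h+te_n+w-sp_n)-\eta t+3\rho|w|.$$
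For large $n$ we have $\Psi_n(0,0,0)\le\mu$. We claim that if $\eta$ is small enough, then for all large $n$ the inequality $\Psi_n(h,t,w)\le2\mu$ implies
$$h\in{\rm int}_HQ,\quad -b<t<1,\quad\|w\|<\tau,\quad z':=z+h+te_n+w-sp_n\in\Omega.\tag{3.6}$$

To prove this, let $t^\pm=\max(\pm t,0)$ and put
$$q:=p_n+t^+(p-p_n)\in B,\qquad v:=h-t^-e_n+w.$$
Then $z'-z=v-sq$ and $s(1-f(q))\le\mu$. By (3.4) and (3.5),
$$\begin{aligned}2\mu&\ge\varphi(v-sq)-\eta t+3\rho\|w\|\\&\ge\varphi(v)-\mu-\eta t+3\rho\|w\|\\&\ge\tfrac12\eta t^--\eta t^++\rho\|w\|-\mu.\end{aligned}$$
If $t=-b$, the last line is at least $3\mu$. So $t>-b$. The three lines also show that each of $\varphi(v-sq)$, $\varphi(v)$ and $\rho\|w\|$ is at most $3\mu+\eta\le2\eta$. With $L:=2r+2/\rho$ we deduce
$$\|v-h\|\le L\eta,\qquad\varphi(h)\le2(1+L)\eta,\qquad\varphi(h-sq)\le2(1+L)\eta.$$

If $t=1$, then $q=p$, and the last inequality is impossible once $2(1+L)\eta<\kappa$. By (W1) and the compactness of $Q$, the norms $\|h\|$, $\|w\|$ and $\|v\|$ have a bound which is independent of $n$ and tends to $0$ with $\eta$. Finally,
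$$r-s-\|v\|\le d(z')=r+f(v)-sf(q)+\varphi(v-sq)\le r-s+\|v\|+3\eta,$$
and so
$$\|z'-x_0\|+d(z')\le\|z-x_0\|+r+2\|v\|+3\eta.$$
Since $s<r$ and $z\in\Omega$, we get $z'\in\Omega$ for small $\eta$. The claim follows. We fix such an $\eta$, together with its $b$ and $\mu$.

*Step 3: perturbation.* Let $n$ be large. Put $G:=H\oplus\mathbf Re_n$ and $\Gamma:=Q+[-b,1]e_n$. Define $\xi_0\in G^*$ by $\xi_0(h+te_n)=\eta t$, and regard $\Psi_n$ as a function on $\Gamma\times\tau B$. The function
$$\pi(w):=\big(9\rho^2|w|^2+(\mu/6)^2\big)^{1/2}$$
is Fréchet differentiable, satisfies $\|\pi'\|\le3\Lambda\rho$, and differs from $3\rho|w|$ by at most $\mu/6$.

Call $\xi\in G^*$ *small* if its absolute value is less than $\mu/6$ on $\Gamma$. Call $\zeta\in E^*$ *small* if $\|\zeta\|<\min(\rho,\mu/(6\tau))$. For small $\xi$ and $\zeta$ consider
$$\Phi(x,w):=\varphi(x+w-sp_n)-(\xi_0+\xi)(x)+\pi(w)-\zeta(w)$$
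on $\Gamma\times\tau B$. It differs from $\Psi_n$ by at most $\mu/2$.

Suppose $(\bar x,\bar w)$ minimizes $\Phi$. Then $\Psi_n(\bar x,\bar w)\le2\mu$. By (3.6), $(\bar x,\bar w)$ is an interior point of $\Gamma\times\tau B$ in $G\times E$, and $\bar z:=z+\bar x+\bar w-sp_n\in\Omega$. Let
$$g:=f+\zeta-\pi'(\bar w)\in U,\qquad\bar Q:=\Gamma-\bar x.$$
For $y\in G$, differentiate $\lambda\mapsto\Phi(\bar x+\lambda y,\bar w-\lambda y)$ at $0$. The term with $\varphi$ is constant, and we find
$$g|_G=f|_G+\xi_0+\xi.\tag{3.7}$$
It follows that for $h\in\bar Q$ and $w$ near $0$,
$$\begin{aligned}d(\bar z+h+w)-d(\bar z)-g(h+w)={}&\big[\Phi(\bar x+h,\bar w+w)-\Phi(\bar x,\bar w)\big]\\&-\big[\pi(\bar w+w)-\pi(\bar w)-\pi'(\bar w)w\big].\end{aligned}$$
The first bracket is nonnegative. The second is $o(\|w\|)$ and does not involve $h$. Thus $(\bar z,g,\bar Q)$ satisfies (W2), and in particular $g\in A\cap U$. If the minimizer is unique, taking $w=0$ gives (W1) as well.

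Theorem 1.2, applied in $G\times E$, provides small $\xi$ and $\zeta$ for which there is a unique minimizer. This proves (iii).

Next fix any small $\xi$. Apply Theorem 1.2 on $\tau B$ to the Lipschitz function $w\mapsto\min_{x\in\Gamma}\Phi(x,w)$, formed with $\zeta=0$. We obtain a small $\zeta$ for which $\Phi$ has a minimizer. So for every small $\xi$, some $g\in A\cap U$ satisfies (3.7). The Lipschitz map $g\mapsto g|_G$ therefore takes $A\cap U$ onto a set with interior in the $(k+1)$-dimensional space $G^*$. This proves (ii).

Finally, taking $\xi=0$ for each large $n$ gives $g_n\in A\cap U$ with
$$g_n(p_n-p)=f(p_n-p)+\eta/s\to\eta/s>0.$$
This proves (i). ∎

THEOREM 3.1. *Every reflexive Banach space with a quasi-Kadec norm has property* (FP).

*Proof.* Suppose not. Then there are a closed set $C$, a boundary point $x_0$ and $\epsilon>0$ such that ${\rm FPN}_C(c)=\{0\}$ for all $c\in C$ with $\|c-x_0\|<\epsilon$. Define $\Omega$ and $A$ by (3.2). A nearest point to $z\in\Omega$ lies at distance less than $\epsilon$ from $x_0$. By Proposition 1.1, no $z\in\Omega$ with $\partial d(z)\ne\emptyset$ has a nearest point. So Lemma 1 applies to every well.

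Let $U$ be open with $V:=A\cap U\ne\emptyset$. Each $f\in V$ belongs to a well of dimension $0$, so $V$ has no Kadec point by (i). By (iii) and induction there are wells of every dimension whose functionals lie in $U$. By (ii), $V$ has infinite Hausdorff dimension. As $V$ was an arbitrary nonempty relatively open subset of $A$, the norm is not quasi-Kadec. ∎

To indicate the scope of Theorem 3.1, recall that a *finite lattice sum* is a product $X_1\times\dots\times X_m$ normed by $N(\|x^1\|,\dots,\|x^m\|)$, where $N$ is a lattice norm on $\mathbf R^m$.

PROPOSITION 3.2. *The class of reflexive spaces with a piecewise Kadec norm contains the reflexive Kadec spaces. It is stable under closed subspaces, quotients and finite lattice sums.*

*Proof.* The first assertion is clear. To verify (3.1) it suffices to do so along some subsequence of each subsequence.

Let $Y$ be a closed subspace of a reflexive space $E$, and let $V$ run through finitely many Kadec sets covering $S^*$. The sets $\{f|_Y:f\in V,\ \|f|_Y\|=1\}$ are Kadec sets, and they cover the sphere of $Y^*$ by the Hahn-Banach theorem. The sets $V\cap Y^\perp$ cover the sphere of $(E/Y)^*$. They are Kadec sets because a sequence in the ball of $E/Y$ lifts to a sequence in $B$, which has weakly convergent subsequences.

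For a lattice sum, partition the sphere of each $X_i^*$ into finitely many Kadec sets. Classify the unit functionals $f=(f_1,\dots,f_m)$ by recording, for each $i$, either that $f_i=0$ or which piece contains $f_i/\|f_i\|$. There are finitely many classes. Let $V$ be the class of $f$, let $p_n\to p$ weakly in $B$ with $f(p)=1$, and assume $\|p_n^i\|\to a_i$. Then
$$1=\sum f_i(p^i)\le\sum\|f_i\|a_i=\lim_n\sum\|f_i\|\|p_n^i\|\le1,$$
so $f_i(p^i)=\|f_i\|a_i$ for each $i$.

If $f_i=0$ or $a_i=0$, then clearly $\sup_{g\in V}g_i(p_n^i-p^i)\to0$. Otherwise the same conclusion follows from Definition 3.1, applied to $f_i/\|f_i\|$ and the sequence $p_n^i/\|p_n^i\|$, because the norms $\|g_i\|$ are bounded. Summing over $i$ shows that $V$ is a Kadec set. ∎

*Example* 3.1. Any equivalent norm of the form $\max_{i\le m}\|T_ix\|$, with bounded operators $T_i$ into reflexive Kadec spaces, is piecewise Kadec.

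For a smooth example, take the lattice sum of two copies of $\ell_2$ for which the unit ball of $N$ is the sum of $[-1,1]^2$ and the Euclidean disc. Its unit ball is the sum of $B_{\ell_2}\times B_{\ell_2}$ and the Hilbert ball. Each boundary point lies on an inscribed Hilbert ball, so the norm is Fréchet differentiable. It is not Kadec: with $(u_n)$ the usual basis, the unit vectors $(2u_1,u_n)$ converge weakly to the unit vector $(2u_1,0)$.

*Example* 3.2. Give $\ell_2$ the non-Kadec norm $\max(\|x\|_2,\beta\|x\|_\infty)$, where $\beta>1$. Let $f\in M$, and let $p_n\to p$ witness this. Then $\|p\|_2<1$. As $f(p)=1$, the functional $f$ is supported on the coordinates where $p$ has modulus $1/\beta$, and there are fewer than $\beta^2$ of these. So $M$ lies in countably many subspaces of dimension less than $\beta^2$, and the norm is quasi-Kadec.

**4. "Lim inf" equalities and proximal normal formulas without the Kadec property.**

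THEOREM 4.1. *Let $E$ be a reflexive Banach space with a quasi-Kadec norm or, more generally, a Banach space with property* (FP). *Let $C\subset E$ be closed and $x\in C$. Then*
$$w^*\limsup_{x'\to x}{\rm FPN}_C(x')=w^*\limsup_{x'\to x}F_C(x'),\tag{4.1}$$
*and the closed convex hull of this set is $N_C(x)$. If the norm is smooth, then*
$$N_C(x)=\overline{\rm co}\;w^*\limsup_{x'\to x}{\rm PN}_C(x').\tag{4.2}$$
*If the norm is Fréchet differentiable, then also*
$$T_C(x)=\liminf_{x'\to x}WK_C(x')=\liminf_{x'\to x}WP_C(x')=\liminf_{x'\to x}B_C(x').\tag{4.3}$$

*Proof.* By Theorem 3.1 we may assume (FP). Theorem 2.1 gives (4.1), and Theorem 1.1(a) identifies the closed convex hull. In particular the left side of (4.2) is contained in the right side.

For the reverse inclusion, let the norm be smooth and let $y\in T_C(x)$. Let $f$ be the weak star limit of a bounded sequence $f_n\in{\rm PN}_C(x_n)$ with $x_n\to x$. If $f_n\ne0$ and $v_n$ is a corresponding proximal normal vector, then as $t\downarrow0$,
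$$d_C(x_n+ty)\ge\|v_n\|-\|v_n-ty\|=tf_n(y)/\|f_n\|+o(t).$$
So for every $n$ there is $t_n\in(0,1/n)$ with
$$f_n(y)\le\|f_n\|\,t_n^{-1}d_C(x_n+t_ny)+1/n.$$
The right side tends to $0$. Hence $f\in N_C(x)$, and (4.2) follows.

If the norm is Fréchet differentiable, Theorem 1.1(a), (b) and (4.2) give
$$T_C(x)=\liminf_{x'\to x}WP_C(x')\subset\liminf_{x'\to x}B_C(x')\subset\Big(w^*\limsup_{x'\to x}{\rm PN}_C(x')\Big)^\circ=T_C(x).$$
The remaining equality in (4.3) is part of Theorem 1.1(a). ∎

We next determine the norms for which these conclusions hold.

THEOREM 4.2. *For a Banach space $E$, the following three statements are equivalent.*

1) *$T_C(x)=\liminf_{x'\to x}B_C(x')$ for all closed $C\subset E$ and $x\in C$.*

2) *Both (4.2) and (4.3) hold for all closed $C\subset E$ and $x\in C$.*

3) *The norm is Fréchet differentiable and $E$ has property* (P).

*Moreover, if (4.2) alone holds for all closed $C$ and $x\in C$, then $E$ is reflexive and smooth and has property* (P).

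*Proof.* Under 3), $E$ is reflexive and has (FP) by Theorem 1.1(b). So 3) implies 2) by Theorem 4.1. Clearly 2) implies 1).

Assume now either 1) or the validity of (4.2) for all closed sets. Suppose a closed set $C$ had no proximal normal vectors near one of its boundary points. Either formula would give $T_C(x)=E$, and hence $K_C(x)=E$, for all $x\in C$ near that point. This contradicts Theorem 1.1(c). So (P) holds and $E$ is reflexive.

Suppose that distinct $f_1,f_2\in S^*$ take the value $1$ at the same unit vector. Let $f=(f_1+f_2)/2$ and $C=\{f\le0\}$. The proximal normal vectors at boundary points of $C$ are the $v\neq0$ with $f(v)=\|v\|$, and all of them satisfy $f_1(v)=\|v\|$. Thus $f_1\in{\rm PN}_C(0)$, although $f_1\notin N_C(0)=[0,\infty)f$. Moreover, any $y$ with $f_1(y)=0<f(y)$ lies in every $B_C(x')$ but not in $T_C(0)=C$. Both formulas fail, so the norm must be smooth.

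It remains to show that 1) fails if the norm is not Fréchet differentiable at some unit vector $p$. The arrangement of rays below is modelled on Treiman's example, as adapted in [**6**, Theorem 3.2].

Let $f$ be the Gâteaux derivative of the norm at $p$. By Šmulyan's test [**7**] there are $f_n\in S^*$ with $f_n(p)\to1$ and $\inf\|f_n-f\|>0$. Smoothness gives $f_n\to f$ weak star, so $E$ is infinite dimensional. Choose $y,z\in E$ and $y^*,z^*\in E^*$ so that $(p,y,z)$ and $(f,y^*,z^*)$ are biorthogonal. Let $H$ be the common kernel of these three functionals. On its complement ${\rm span}\{p,y,z\}$ the functionals $f_n-f$ tend to $0$ in norm. After dropping finitely many terms, we can therefore find a constant $L$ and $h_n\in H$ with
$$\|h_n\|\le L,\qquad f_n(h_n)=-1.$$

For $m\ge1$ put $v_{m,n}:=y+m^{-1}(p+3h_n)$. Let $R_m$ be the closure of the set of all points $tv_{m,n}$ with
$$|f_n(y)|\le1/m,\qquad t\ge m(1-f_n(p)).$$
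Then $0\in R_m$. For such $n$ and $t$ we have $f_n(v_{m,n})\le-1/m$, and so
$$\|p-tv_{m,n}\|\ge f_n(p)+t/m\ge1.$$
Hence $0$ is a nearest point in $R_m$ to $p$, and $f\in{\rm PN}_{R_m}(0)$. The functional $m^{-1}y^*-f$ vanishes on $R_m$ and attains its norm, so it also belongs to ${\rm PN}_{R_m}(0)$. By Theorem 1.1(b),
$$B_{R_m}(0)\subset\{y^*\le0\}.\tag{4.4}$$

Let $C$ be the closure of $\bigcup_m(m^{-1}z+R_m)$. Then $0\in C$. Since $z^*=1/m$ on the $m$th piece, $C$ agrees with that piece near $m^{-1}z$. As $y^*(y)=1$, (4.4) shows that $y\notin\liminf_{x'\to0}B_C(x')$.

On the other hand, $\|v_{m,n}-y\|\le(1+3L)/m$. Moving along the rays, we obtain
$$d_C(x'+ty)\le(1+3L)\,t\,z^*(x')\qquad(t>0)$$
for a dense set of $x'\in C$, and then for all $x'\in C$ by continuity. Thus $y\in T_C(0)$, and 1) fails. ∎

COROLLARY 4.1. *Let $E$ be reflexive with a quasi-Kadec norm. Then (4.2) holds for all closed sets if and only if the norm is smooth, and (4.3) holds for all closed sets if and only if the norm is Fréchet differentiable.*

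*Proof.* This follows from Theorems 4.1 and 4.2. ∎

**5. Infinite sums and necessity of the quasi-Kadec condition.** We finish with a class of spaces in which Theorem 3.1 has a converse.

THEOREM 5.1. *Let $E$ be the $\ell_2$-sum of reflexive spaces $X_1,X_2,\dots$ with piecewise Kadec norms. The following three statements are equivalent.*

1) *All but finitely many $X_j$ are Kadec.*

2) *The norm of $E$ is quasi-Kadec.*

3) *$E$ has property* (P).

*Proof.* In an $\ell_2$-sum, weak convergence together with convergence of the norms forces convergence of the norms of each coordinate and each tail. So an $\ell_2$-sum of Kadec spaces is Kadec, and 1) implies 2) by Propositions 3.2 and 3.1. Theorem 3.1 shows that 2) implies 3).

Suppose that $X_j$ is not Kadec for all $j$ in an infinite set $J$. In each such coordinate we use the failure of the Kadec property to make an infimum unattained, as Konjagin does in [**10**].

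Fix $j\in J$ and put $a_j=4^{-j}$. Choose unit vectors $p_n,p\in X_j$ such that $w_n:=p_n-p$ is weakly null and bounded away from $0$. Choose a unit functional $f_j$ with $f_j(p)=1$. Take a bounded sequence of functionals, the $n$th equal to $1$ at $w_n$. Passing to a weakly convergent subsequence and subtracting the limit, we obtain a weakly null sequence $w_n^*$ with $w_n^*(w_n)\to1$. Define
$$\phi_j(x):=f_j(x)+\inf_n\big(|w_n^*(x)+a_j|+1/n\big).$$
The terms of the infimum are positive and tend to $a_j$. So $f_j<\phi_j\le f_j+a_j$, and $\phi_j$ is Lipschitz.

If $u\in X_j$ and $r\ge a_j$, the points $u-rp-a_jw_n=u-(r-a_j)p-a_jp_n$ lie within $r$ of $u$. Evaluating $\phi_j$ at them gives
$$\inf_{\|x-u\|\le r}\phi_j(x)=f_j(u)-r\qquad(r\ge a_j).\tag{5.1}$$
This infimum is not attained, because $\phi_j>f_j$.

Put $\phi_j=0$ for $j\notin J$, and let
$$\Phi(x):=\sum_j2^{-j}\phi_j(x_j),\qquad C:=\{\Phi\le0\}.$$
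The function $\Phi$ is a nonzero continuous linear functional plus a bounded continuous function. So $C$ is closed, nonempty and different from $E$. If (P) holds, some $c$ is a nearest point in $C$ to some $u\notin C$. By continuity $\Phi\ge0$ on the ball $u+\|u-c\|B$, so $c$ minimizes $\Phi$ on that ball.

Let $r_j=\|u_j-c_j\|$. Then $c_j$ minimizes $\phi_j$ on the ball of radius $r_j$ about $u_j$. For $j\in J$ this forces $r_j<a_j$, and hence $\phi_j(c_j)>f_j(u_j)-a_j$.

Fix $i$ with $r_i>0$ and take a large $j\in J$. Using (5.1), replace $c_j$ by a point within $2a_j$ of $u_j$ at which $\phi_j<f_j(u_j)-3a_j/2$. At the same time move $c_i$ a distance $4a_j^2/r_i$ towards $u_i$. The first change raises $\|u-c\|^2$ by at most $4a_j^2$, and the second lowers it by at least as much. So the new point is still in the ball. But $\Phi$ has changed by at most
$$-\tfrac12\,8^{-j}+O(16^{-j}),$$
which is negative for large $j$. This contradiction shows that 3) implies 1). ∎
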